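# A proof of orientation selectivity in von der Malsburg's model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a threshold-linear neuron that learns by von der Malsburg's constrained Hebb rule. The stimuli have equal total intensity and may overlap arbitrarily, and finitely many values of the threshold are excluded. With decreasing growth rates, the weights converge to a stable state with probability one. For equally good stimuli we find the exact threshold at which selectivity begins. For light bars in $n$ equally spaced orientations there are exactly $n$ stable states above this threshold, and they are the rotations of one single-peaked tuning curve. With a small constant growth rate $\eta$, a stable state is approached within $O(\eta^{-1}\ln(1/\eta))$ steps. This order is optimal, and we determine the leading constant for bars and an unbiased start.

## 1. Introduction

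Why does a neuron that sees all orientations equally often end up preferring one of them? In 1973 von der Malsburg [16] proposed an explanation: Hebb's rule, combined with a constraint that keeps the total synaptic weight fixed. His evidence was a computer simulation.

Domingo, Watanabe and Yamazaki [10] isolated the basic component of this model, a single output cell. They asked why it selects one of several equally good features, and how fast. To make the question tractable they replaced the cell by the *monopolist game*, a ruin problem with one player for each stimulus. The duration of such games was studied further in [1, 2]. The game leaves out the firing threshold and the overlaps between stimuli. So it cannot tell when the neuron itself becomes selective, or why the surviving responses should belong to neighboring orientations.

As far as we know, these questions have remained open for the actual rule. Oja [13] and Miller and MacKay [12] analyzed constrained rules for linear neurons. Bienenstock, Cooper and Munro [5] obtained selectivity from a different mechanism, a sliding modification threshold. Dexheimer, Gaudlitz and Schmidt-Hieber [9] recently proved that a spike-timing rule selects, with high probability, the single input that has an initial lead. In von der Malsburg's model the neuron is nonlinear, the competitors share synapses, and none of them needs to have a lead.

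In this paper we answer both questions for the actual rule. We first show that it increases, on average, a Rayleigh quotient of the tuning curve, and we deduce convergence with probability one (Theorem 1). We then show that the constraint alone does not cause selection. Equally good stimuli stay tied when the firing threshold is below

$$p_c=|\text{mean stimulus}|^2-(\text{variance of the first principal component}),$$

and the tie is broken when it is above $p_c$ (Theorem 2). Our main result is that, for light bars, the outcome is always one peak of a uniquely determined shape (Theorem 3). Finally we determine the number of steps (Theorems 4 and 5). As in [10], we treat one output cell, so the formation of cortical columns is outside our scope.

Several of our tools have precedents. Quadratic energies and spectral stability conditions are familiar for recurrent networks with fixed symmetric weights [7, 11], and Lemma 3(a) parallels a result of Curto and Morrison [8] for such networks. Single peaks were computed for the ring network with cosine interactions in [4], while other ring networks have spurious states [17]. We use the differential equation method of stochastic approximation [3], and the idea that noise avoids unstable points [6, 14]. The versions needed here are proved directly. (The longer proofs are in the Appendix.)

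## 2. Von der Malsburg's Model and Overlap Game

<u>Stimuli and Firing Rule</u>

There are $d$ input cells and $n\ge2$ stimuli of equal total intensity. We choose units so that the stimuli $a^1,\dots,a^n$ and the weight vector $w$ are probability vectors in $\mathbb R^d$. The response to stimulus $s$ is

$$V(s)=(w\cdot a^s-p)_+ ,$$

where $x_+=\max(x,0)$ and $p$ is the *threshold*. We call $V$ the *tuning curve*, and its support the *active set*. We write $|\cdot|$ for the Euclidean norm and assume $0<p<\min_s|a^s|^2$. Thus a cell whose weights equal a stimulus responds to that stimulus. We also assume that the initial active set is nonempty, since otherwise nothing ever changes.

<u>Updating Rule</u>

At step $t$ a stimulus $s_t$ is drawn uniformly and independently, and

$$w_{t+1}=\frac{w_t+\eta_tV_t(s_t)\,a^{s_t}}{1+\eta_tV_t(s_t)}.\tag{1}$$

The numerator is Hebb's rule and the denominator is the constraint. With a constant *growth rate* $\eta_t=\eta$, this is the rule in Section 2 of [10], in our units. We also consider *decreasing rates*, by which we mean $\eta_t>0$, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

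<u>Overlap Game</u>

The normalization can be postponed. Put $u_0=w_0$ and

$$g_t(s)=u_t\cdot a^s-p\|u_t\|_1,\qquad y_t=(g_t)_+,\qquad u_{t+1}=u_t+\eta_ty_t(s_t)a^{s_t}.$$

By induction $w_t=u_t/\|u_t\|_1$, so $y_t$ is proportional to the tuning curve. Moreover,

$$g_{t+1}(r)=g_t(r)+n\eta_t\,y_t(s_t)A_{rs_t},\qquad\text{where } A_{rs}=\frac{a^r\cdot a^s-p}{n}.\tag{2}$$

We may read (2) as a game in which player $s$ has wealth $g(s)$. A solvent winner enriches the players whose overlap with him exceeds $p$, and takes from the others. Unlike the monopolist game, this game describes the responses exactly. Since $A_{ss}>0$, the vector $y_t$ never vanishes.

Averaging over $s_t$ gives the *mean flow*

$$\dot u=\frac1n\sum_sy(s)a^s,\qquad \dot g=Ay,\qquad y=g_+.\tag{3}$$

**Notations.** Let $A_S$ be the principal submatrix of $A$ on a set $S$, and let $R(y)=y^TAy/|y|^2$. A *pattern* is a unit vector $y\ge0$ such that $Ay=\lambda y$ on the support $S$ of $y$. We call $\lambda=R(y)$ its *value*. A pattern is

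- an *equilibrium* if $Ay\le0$ outside $S$;
- *leading* if $\lambda$ is the largest eigenvalue of $A_S$, in which case $\lambda>0$;
- *stable* if it is a leading equilibrium.

To a pattern we associate the weight vector $w(y)=\sum_sy(s)a^s/\|y\|_1$. It satisfies

$$w(y)\cdot a^r-p=n(Ay)(r)/\|y\|_1.\tag{4}$$

If $y$ is stable, we call $w(y)$ a *stable state*. Its tuning curve is proportional to $y$. The letters $c,C$ denote positive constants, which may depend on the stimuli and on $p$.

The following fact is the starting point of the analysis.

**Lemma 1.** *Along a solution of $\dot g=Ag_+$ with $y=g_+\ne0$, the quotient $R(y)$ is nondecreasing. If it is constant on an interval, then $y/|y|$ is a fixed pattern there. The same holds with $A$ replaced by a principal submatrix.*

*Proof.* Let $P$ be the projection onto the active coordinates. A nonnegative function has derivative zero at any zero where it is differentiable. Hence $\dot y=PAy$ almost everywhere. Since $y\cdot(PAy-Ry)=0$, we get

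$$\frac{d}{d\tau}\frac y{|y|}=\frac{PAy-Ry}{|y|},\qquad \dot R=\frac{2\,|PAy-Ry|^2}{|y|^2}.\qquad\square$$

We call $p$ *regular* if, for every pattern $y$ with support $S$, the value is a simple eigenvalue of $A_S$ and $(Ay)(r)\neq0$ for all $r\notin S$.

**Lemma 2.** *For every set of stimuli, all but finitely many thresholds are regular.*

**From now on all thresholds are assumed regular.** In particular, there are finitely many patterns.

## 3. Importance of Threshold

Our first theorem needs no symmetry or linear independence of the stimuli.

**Theorem 1.** *With decreasing rates, $w_t$ converges to a stable state with probability 1.*

The proof shows that the game can pass only finitely often from one pattern to another, and that noise drives it away from every pattern that is not leading. It remains to understand the stable states.

**Lemma 3.**

*(a) Let $y,y'$ be equilibria with supports $S\supseteq S'$ and values $\lambda,\lambda'$. Then $\lambda\le\lambda'$. If $y$ is stable, then $y=y'$.*

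*(b) If a stable pattern is written as $y=y_1+y_2$, where $y_1,y_2$ are nonzero and have disjoint supports, then $y_1^TAy_2>0$.*

*Proof.* (a) Since $Ay'\le\lambda'y'$ in every coordinate, we have $\lambda\,y\cdot y'=y^TAy'\le\lambda'\,y\cdot y'$. If $y$ is stable, its multiples are the only maximizers of $R$ among vectors supported in $S$. So $y'=y$.

(b) For the same reason, $R(y_1-y_2)<R(y_1+y_2)$. □

Let $\bar a$ be the mean stimulus. We call the stimuli *equally good* if $a^s\cdot\bar a$ does not depend on $s$. Let $c_1$ be the largest eigenvalue of the covariance matrix $\Gamma=\frac1n\sum_s(a^s-\bar a)(a^s-\bar a)^T$, and put

$$p_c=|\bar a|^2-c_1.$$

**Theorem 2.** *For equally good stimuli and decreasing rates, the following hold with probability 1.*

*(a) If $p<p_c$, then $w_t\to\bar a$. In the limit the cell responds equally to all stimuli.*

*(b) If $p>p_c$, the limiting active set is a nonempty proper subset of the stimuli.*

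*(c) If $p>\max_{r\ne s}a^r\cdot a^s$, then $w_t\to a^s$ for some $s$, and only $s$ remains active.*

*Proof.* We have $A\mathbf 1=(|\bar a|^2-p)\mathbf 1$. On $\mathbf 1^\perp$, the matrix $A$ acts as $1/n$ times the Gram matrix of the vectors $a^s-\bar a$. Its largest eigenvalue there is therefore $c_1$.

If $p<p_c$, the constant pattern is stable, and by Lemma 3(a) it is the only equilibrium. If $p>p_c$, every top eigenvector of $A$ is orthogonal to $\mathbf 1$, so no stable pattern has full support. In case (c) all off-diagonal entries of $A$ are negative, and Lemma 3(b) forces $|S|=1$. Now apply Theorem 1. □

Without the constraint, weights only grow and no response is ever lost. So the constraint is necessary, as argued in [10]. But it is not sufficient. Whenever the graph of overlapping stimuli is connected, the Perron–Frobenius theorem gives $p_c>0$. For $p<p_c$ the constrained rule even erases a preference that is present initially. The monopoly of [10] corresponds to case (c).

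## 4. Selection of One Orientation

Theorem 2(b) still allows a cell that responds to several unrelated orientations. We now exclude this for light bars.

Index the stimuli by the cycle $\mathbb Z_n$. An *arc* is a set of consecutive indices, possibly empty or full. We call the stimuli *bars* if each is uniform on a set of $m$ lit cells and the following hold.

- **(B1)** The stimuli that light any given input cell form an arc.
- **(B2)** The overlap $a^r\cdot a^s$ depends only on $r-s$.
- **(B3)** Some input cell is lit by at least $2$ and at most $n-2$ stimuli.

For example, take any finite planar retina that is invariant under rotation by $\pi/n$. Let stimulus $s$ be a strip of half-width $b$ through the center, at angle $\pi s/n$. The cell with polar coordinates $(\rho,\theta)$ is lit when $\rho|\sin(\theta-\pi s/n)|\le b$. So (B1) and (B2) hold, and (B3) only excludes degenerate widths. A hexagonal retina satisfies (B2) only approximately. It is covered by Theorems 1 and 4 when all stimuli light equally many cells, but not by the next theorem.

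**Theorem 3.** *For bars and $p>p_c$, there are exactly $n$ stable states, and their tuning curves are rotations of each other. Each active set is an arc of length $\ell<n$. On this arc the tuning curve is symmetric and strictly decreasing in the distance from the midpoint. The width $\ell$ is nonincreasing in $p$.*

Together with Theorem 1, this says that the cell develops exactly one preferred orientation with probability 1, from every initial state with a nonzero response. Only the position of the peak is random. If $w_0=\bar a$, then by the symmetry of (2) each position has probability $1/n$.

The difficulty is that stable patterns are only *local* maxima of $R$. Rearranging a tuning curve into one peak would say something only about global maxima. We use instead the following inequality. It says that if two groups of orientations reinforce each other, they cannot be separated by a silent orientation on both sides.

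**Lemma 4.** *Consider bars. Let $r_1\ne r_2$, and let $z_1,z_2$ be probability vectors on the two open arcs between $r_1$ and $r_2$. For every convex combination $z$ of $z_1$ and $z_2$,*

$$\max\{(Az)(r_1),(Az)(r_2)\}\ \ge\ z_1^TAz_2 .$$

One might expect Theorem 3 to hold whenever the overlap decreases with the angle. This is false, as an example like those of [17] shows. Let $n=9$. For each pair of stimuli at distance 1, 2 or 3, take one input cell lit by that pair only. The overlaps at distances $0,\dots,4$ are $\frac16,\frac1{36},\frac1{36},\frac1{36},0$. For $\frac1{54}<p<\frac1{36}$, the vector $(a^0+a^3+a^6)/3$ is a stable state with active set $\{0,3,6\}$. Thus the geometric condition (B1) is essential.

## 5. Efficiency Analysis

We now turn to a constant growth rate $\eta$. The weights may then fluctuate forever, so we ask when they come close to a stable state and how long they stay there. The first bound holds for arbitrary stimuli.

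**Theorem 4.** *For every $\varepsilon>0$ there are $c,C>0$ such that the following holds for all small $\eta$. Suppose that some initial response is at least $\eta$. Then, with probability at least $1-\eta$, there is a stable state $w^*$ such that*

$$|w_t-w^*|<\varepsilon\qquad\text{for all } t \text{ with }\ C\eta^{-1}\ln(1/\eta)\le t\le e^{c/\eta}.$$

So the outcomes described in Theorems 2 and 3 are also those of the constant-rate model. The order of the bound cannot be improved. To see this, start with equal responses to all bars, just as the monopolist game starts with equal wealth. Let $T_\varepsilon$ be the first step at which $w_t$ is within $\varepsilon$ of a stable state.

**Theorem 5.** *Consider bars with $p_c<p<|\bar a|^2$ and $w_0=\bar a$. For every small $\varepsilon>0$,*

$$T_\varepsilon=\frac{\ln(1/\eta)+O_P(1)}{2\eta\,(p-p_c)}\qquad(\eta\to0),$$

*where $O_P(1)$ is bounded in probability.*

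The bound suggested in [10] for the monopolist game is quadratic in the inverse growth rate. The neuron is faster because the threshold amplifies a chance advantage, at rate $p-p_c$.

## Appendix

The remaining proofs follow, in the order of the sections. We use textbook martingale theory [15] freely.

<u>Section 2</u>

**Proof of Lemma 2.** Let $K_{rs}=a^r\cdot a^s$. Given a pattern $y$ with support $S$ and value $\lambda$, put $z=y/\|y\|_1$ and $\Lambda=n\lambda$. Then $(K_S-\Lambda)z=p\mathbf 1$. So $\mathbf 1$ is orthogonal to the kernel of $K_S-\Lambda$, and

$$1=\mathbf 1\cdot z=p\,\mathbf 1^T(K_S-\Lambda)^{\dagger}\mathbf 1,$$

where $\dagger$ denotes the pseudoinverse. Thus $(S,\Lambda)$ determines $p$. It suffices to show that only finitely many pairs $(S,\Lambda)$ can violate regularity.

Discard the pairs for which $\Lambda$ is an eigenvalue of $K_S$. For the others, $\lambda$ is simple. Indeed, a multiple eigenvalue of $A_S$ has an eigenvector orthogonal to $\mathbf 1$, and this is an eigenvector of $K_S$ with eigenvalue $\Lambda$. For $r\notin S$ we have

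$$n(Az)(r)=p\,\bigl(K_{rS}(K_S-\Lambda)^{-1}\mathbf 1-1\bigr).$$

The bracket is a rational function of $\Lambda$ that tends to $-1$ at infinity. So it has finitely many zeros. □

<u>Section 3</u>

We measure time by $\tau_t=\sum_{k<t}\eta_k$ and interpolate $u$ linearly between these times. This also defines $g,y,w$ at all times. We call such a path a *run*. With $\mathbf e_s$ the $s$th unit vector, put

$$M_t=\sum_{k<t}\eta_k\,\frac{n\,y_k(s_k)\mathbf e_{s_k}-y_k}{|y_k|}.$$

This is a martingale with increments $O(\eta_k)$, and we interpolate it too. A run is *$\delta$-accurate* on a time interval if its rates there are at most $\delta$, and $M$ varies by at most $\delta$ on each subinterval of length at most 1. A state is *$\varepsilon$-near* a pattern $y^*$ if its active set is the support of $y^*$ and $\bigl|y/|y|-y^*\bigr|<\varepsilon$.

Lemmas A.1–A.3 are deterministic. They also hold, with the same proofs, for the mean flow, regarded as $\delta$-accurate for every $\delta$.

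By (2), $|g_{t+1}-g_t|\le C\eta_t|y_t|$. Hence, when the rates are small, the three functions

$$\ln|y|,\qquad R(y),\qquad D=\ln\bigl(\sqrt n\,\|u\|_1/|y|\bigr)\ge0$$

are Lipschitz in time, with a constant that does not depend on the run.

**Lemma A.1.** *Take a sequence of $\delta$-accurate runs with $\delta\to0$. Shift them to a common compact interval containing $0$, and scale them so that $|y(0)|=1$. Along a subsequence, each coordinate of $g$ converges uniformly, either to $-\infty$ or to a finite function. The finite coordinates solve $\dot g=Ay$, and $u(\tau)-u(0)$ converges uniformly to $\frac1n\int_0^\tau\sum_sy(s)a^s$.*

*Proof.* The functions $g$ are uniformly Lipschitz and bounded above. So the Arzelà–Ascoli theorem gives the subsequence. The increments of $g$ and $u$ are fixed linear images of

$$n\eta_ty_t(s_t)\mathbf e_{s_t}=\eta_ty_t+|y_t|(M_{t+1}-M_t).$$

Since $|y_t|$ has bounded variation, summation by parts shows that the last terms sum to $O(\delta)$. The first terms give Riemann sums for (3). □

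Fix $\varepsilon$ smaller than half the distance between any two patterns. A window $[j,j+1]$, with $j$ an integer, is *calm* if the run is $\varepsilon$-near one pattern throughout it. Adjacent calm windows have the same pattern. A maximal sequence of calm windows is a *plateau*.

**Lemma A.2.**

*(a) For every $\alpha>0$ there is $\delta$ such that $R$ never falls by more than $\alpha$ during an interval of $\delta$-accuracy, however long.*

*(b) There are $\delta$ and $L$, depending on $\varepsilon$, such that an interval of $\delta$-accuracy contains at most $L$ windows that are not calm.*

*Proof.* (a) Suppose not, and take counterexamples with $\delta\to0$. Since $R$ is bounded, we may assume that they all descend through one interval $[v,v']$, where $v<v'$ and $v'$ is not the value of a pattern. Put time $0$ at the last visit to $v'$ before $v$ is reached. The descent takes time at least $c$. The limit from Lemma A.1 has $R=v'$ at time $0$, and $R\le v'$ on $[0,c]$. By Lemma 1, $v'$ is the value of a pattern, a contradiction.

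(b) We claim that, for some $\alpha>0$ and all small $\delta$, the quotient $R$ gains at least $2\alpha$ over $[j-1,j+2]$ whenever $[j,j+1]$ is not calm. Otherwise we obtain a limit with constant $R$ on $[-1,2]$. Its direction $y/|y|$ is then a fixed pattern $y^*$, with support $S$. A finite coordinate $g(r)$ with $r\notin S$ is nonpositive on $[-1,2]$, and it is strictly monotone because $(Ay^*)(r)\ne0$. So it is negative on $[0,1]$. By uniform convergence, $[0,1]$ is calm for the approximating runs. This proves the claim.

Omit the first and last window. Among the remaining windows that are not calm, at least a third have nonoverlapping triple windows. By (a), $R$ loses at most $\alpha$ between consecutive ones. Since $R$ is bounded, so is their number. □

**Lemma A.3.** *Let $y^*$ be a pattern with value $\lambda>0$, and let $\varepsilon'>0$. There are $\varepsilon,\delta,C>0$ such that every run that is $\delta$-accurate and $\varepsilon$-near $y^*$ on $[\tau_0,\tau]$ satisfies:*

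*(a) $|w(\tau)-w(y^*)|\le|w(\tau_0)-w(y^*)|+\varepsilon'$;*

*(b) $|w(\tau)-w(y^*)|\le\varepsilon'$ if $\tau-\tau_0\ge C(1+D(\tau_0))$.*

*Proof.* Below, $o(1)$ refers to $\varepsilon,\delta\to0$ and is uniform in the run and in $\tau$. In this limit, Lemma A.1 gives $y=e^{\lambda\tau}y^*$ on intervals of length at most 1. Cut $[\tau_0,\tau]$ into unit intervals and a remainder. Then $|y|$ grows by a factor of at least $e^{\lambda/2}$ over each unit interval.

On each piece, the increment of $u$ is $\frac{\|y^*\|_1}{n}\bigl(\int|y|\bigr)\,w(y^*)$, up to an error of $o(1)$ times the initial value of $|y|$. Except for the first piece, this initial value is at most a constant times $\int|y|$ over the preceding piece. Summing, we get

$$u(\tau)=u(\tau_0)+b\,w(y^*)+o(1)\bigl(b+|y(\tau_0)|\bigr),\qquad b=\frac{\|y^*\|_1}{n}\int_{\tau_0}^\tau|y| .$$

Since $|y|\le\sqrt n\|u\|_1$, normalizing gives (a). For $\tau-\tau_0\ge1$ we have $b\ge c\,e^{\lambda(\tau-\tau_0)/2-D(\tau_0)}\|u(\tau_0)\|_1$, which gives (b). □

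Let $\mathcal F_t$ denote the history before $s_t$ is drawn.

**Lemma A.4.** *Let $y^*$ be a pattern that is not leading. There are $\varepsilon_0,\gamma>0$ and a function $x$ of $g$, bounded on the states $\varepsilon_0$-near $y^*$, with the following property. If the state at step $t$ is $\varepsilon_0$-near $y^*$ and $\eta_t$ is small, then*

$$x_{t+1}=(1+\gamma\eta_t)x_t+\eta_t\xi_{t+1}+O(\eta_t^2),\tag{5}$$

*where $|\xi_{t+1}|\le C$, $\mathrm E[\xi_{t+1}|\mathcal F_t]=0$ and $\mathrm E[\xi_{t+1}^2|\mathcal F_t]\ge c$.*

*Proof.* Let $S$ and $\lambda$ be the support and value of $y^*$. Let $e$ be a unit eigenvector for the largest eigenvalue $\mu$ of $A_S$, extended by zero. Then $\mu>0$, $\gamma=\mu-\lambda>0$ and $e\perp y^*$. Put $x=(e\cdot g)/(y^*\cdot g)$ and $q=y_t/(y^*\cdot y_t)$. By (2), with $s=s_t$,

$$x_{t+1}=\frac{x_t+n\eta_t\mu\,q(s)e(s)}{1+n\eta_t\lambda\,q(s)y^*(s)}=x_t+n\eta_tq(s)\bigl(\mu e(s)-\lambda y^*(s)x_t\bigr)+O(\eta_t^2).$$

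Since $e\cdot q=x_t$ and $y^*\cdot q=1$, the coefficient of $\eta_t$ has mean $\gamma x_t$. At $q=y^*$ its variance is $n\mu^2\sum_sy^*(s)^2e(s)^2>0$. By continuity the variance is bounded below nearby. □

**Proof of Theorem 1.** The martingale $M$ is bounded in $L^2$, so it converges almost surely. Hence, for every $\delta$, the run is eventually $\delta$-accurate. By Lemma A.2(b) there is a random pattern $y^*$ such that, for every $\varepsilon$, the run is eventually $\varepsilon$-near $y^*$.

We show that $y^*$ is leading. Fix a pattern that is not leading, and a large $t_0$. Let $\Omega$ be the event that the state is $\varepsilon_0$-near this pattern at all steps $t\ge t_0$. At steps where it is not, define $\xi_{t+1}$ to be an independent fair sign, and include these signs in the history. Put

$$P_t=\prod_{k<t}(1+\gamma\eta_k),\qquad b_t=\frac{\eta_t}{P_{t+1}},\qquad \beta_T^2=\sum_{t\ge T}b_t^2,\qquad Z_T=\sum_{t\ge T}b_t\xi_{t+1}.$$

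On $\Omega$ we have $x_t/P_t\to0$. So (5) and the Cauchy–Schwarz inequality give

$$|x_T/P_T+Z_T|\le C\sum_{t\ge T}b_t\eta_t\le C\beta_T\Bigl(\sum_{t\ge T}\eta_t^2\Bigr)^{1/2}=o(\beta_T).$$

Given $\mathcal F_T$, the variable $Z_T$ has mean zero and variance at least $c\beta_T^2$. By Azuma's inequality its fourth moment is at most $C\beta_T^4$. The Paley–Zygmund inequality, applied to $(h+Z_T)^2$, now gives a constant $c'>0$ such that

$$\Pr\{|h+Z_T|\ge c'\beta_T\mid\mathcal F_T\}\ge c'$$

for every $\mathcal F_T$-measurable $h$. Hence $\Pr\{\Omega\mid\mathcal F_T\}\le1-c'$ for all large $T$. By Lévy's zero–one law, $\Pr\{\Omega\}=0$.

So $y^*$ is almost surely leading, and Lemma A.3(b) gives $w_t\to w(y^*)$. The stimuli outside the support of $y^*$ are eventually inactive. By (4), $y^*$ is therefore an equilibrium, and so it is stable. □

<u>Section 4</u>

Let $\operatorname{dist}$ be the distance on the cycle, and put $\psi_L(r,s)=\min(\operatorname{dist}(r,s),L)$. Suppose input cell $i$ is lit by the arc $J_i$, and let $L_i=\min(|J_i|,n-|J_i|)$. Then $|J_i\cap(J_i+r-s)|=|J_i|-\psi_{L_i}(r,s)$. Averaging the overlap over rotations, as (B2) allows, we obtain

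$$A_{rs}=\text{const}-\frac1{n^2m^2}\sum_i\psi_{L_i}(r,s).\tag{6}$$

So $A_{rs}$ is nonincreasing in the distance. By (B3) it is strictly larger at distance 1 than at distance 2.

**Proof of Lemma 4.** Let $I_1,I_2$ be the two open arcs, with $z_k$ supported in $I_k$. Let $n_k$ be the length of the path from $r_1$ to $r_2$ through $I_k$, and assume $n_1\le n_2$. Let $\rho_k$ be the probability vector on $\{r_1,r_2\}$ that has the same mean position along this path as $z_k$. If $z=m_1z_1+m_2z_2$, put

$$\rho=m_2\rho_1+m_1\rho_2 .$$

We prove $\rho^TAz\ge z_1^TAz_2$, which implies the lemma. Extend $\psi=\psi_L$ bilinearly. By (6) it suffices to show $\psi(\rho,z)\le\psi(z_1,z_2)$ for each $L>0$. We have

$$\psi(\rho,z)=m_1^2\,\psi(\rho_2,z_1)+m_2^2\,\psi(\rho_1,z_2)+m_1m_2\bigl[\psi(\rho_1,z_1)+\psi(\rho_2,z_2)\bigr].$$

For $j\notin I_k$, the function $\psi(\cdot,j)$ has the form $\min(t,n-t,L)$ along the path through $I_k$. It is concave, so

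$$\psi(\rho_k,j)\le\psi(z_k,j)\qquad(j\notin I_k).\tag{7}$$

Thus $\psi(\rho_2,z_1)$ and $\psi(\rho_1,z_2)$ are at most $\psi(z_1,z_2)$. It remains to prove

$$\psi(\rho_1,z_1)+\psi(\rho_2,z_2)\le2\psi(z_1,z_2).\tag{8}$$

*Case 1: $L\le n_1$.* Put $\phi=1-\psi/L$ and $f_{ke}=\phi(z_k,r_e)$. Consider a point of $I_k$ at distance $t$ from $r_e$ along its path. Its $\phi$-value with $r_e$ is $(1-t/L)_+\le1-t/n_k$. Hence $f_{ke}\le\rho_k(r_e)$.

A shortest path from $I_1$ to $I_2$ passes through $r_1$ or $r_2$, and $(1-\frac{t+t'}L)_+\le(1-\frac tL)_+(1-\frac{t'}L)_+$. Therefore

$$2\phi(z_1,z_2)\le2\sum_ef_{1e}f_{2e}\le\sum_{k,e}f_{ke}^2\le\phi(\rho_1,z_1)+\phi(\rho_2,z_2).$$

This is (8).

*Case 2: $L>n_1$.* Now $\psi(r_e,\cdot)$ is affine along the path through $I_1$, so $\psi(\rho_1,z_1)=\psi(\rho_1,\rho_1)$. By (7) it suffices to show

$$Q:=2\psi(\rho_1,z_2)-\psi(\rho_1,\rho_1)-\psi(\rho_2,z_2)\ge0 .$$

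Scale $\psi$ so that $\psi(r_1,r_2)=1$. Write $\rho_1(r_1)=\frac{1+x}2$ and $\rho_2(r_1)=\frac{1+b}2$. By (7),

$$\psi(r_1,z_2)=\tfrac{1-b}2+e_1,\qquad\psi(r_2,z_2)=\tfrac{1+b}2+e_2,\qquad e_1,e_2\ge0 .$$

The difference $\Delta=b+e_2-e_1$ of these two numbers satisfies $|\Delta|\le1$, because $\psi$ is a metric. With $h=(1+e_1+e_2)/2$ we have

$$\psi(\rho_1,z_2)=h-\tfrac{x\Delta}2,\qquad\psi(\rho_2,z_2)=h-\tfrac{b\Delta}2,\qquad\psi(\rho_1,\rho_1)=\tfrac{1-x^2}2 .$$

Substituting gives

$$2Q=(x-\Delta)^2+(1+\Delta)e_1+(1-\Delta)e_2\ge0.\qquad\square$$

We need two more observations. First, let $\sigma(s)=k-s$ be a reflection of the cycle, and let $H$ be the set of indices strictly on one side of its axis. Define

$$B_{ss'}=A_{ss'}-A_{s,\sigma(s')}\qquad(s,s'\in H).$$

By (6), $B$ is symmetric and nonnegative. Its entries at consecutive indices are positive, since then $\operatorname{dist}(s,\sigma(s'))\ge2$. Call a vector $f$ *odd* if $f\circ\sigma=-f$. For odd $f$, the vector $Af$ is odd and equals $Bf$ on $H$.

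Second, let $y\ne y'$ be equilibria with the same value $\lambda$. Then $y^TAy'\le\lambda\,y\cdot y'$, and expanding the quadratic form gives

$$R(y-y')\ge\lambda.\tag{9}$$

**Proof of Theorem 3.** *Existence.* A maximizer of $R$ among nonnegative unit vectors is stable, by the first and second order conditions for a maximum.

*The support is an arc.* Let $y$ be stable, with support $S$ and value $\lambda$. Bars are equally good, so $S\ne\mathbb Z_n$ by the proof of Theorem 2. If $S$ is not an arc, then two points $r_1,r_2\notin S$ separate it into two nonempty parts. Let $z_1,z_2$ be the normalized restrictions of $y$ to these parts. Lemma 3(b) gives $z_1^TAz_2>0$. By Lemma 4, $Ay$ is positive at $r_1$ or $r_2$, a contradiction.

*Uniqueness.* Of any two arcs, one can be rotated into the other. So by Lemma 3(a), any two stable patterns are rotations of each other. The $n$ rotations have different supports, and hence give $n$ different stable states.

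*Shape.* Let $S=\{1,\dots,\ell\}$. The reflection of $S$ commutes with $A_S$, and $\lambda$ is simple. Hence $y(s)=y(\ell+1-s)$. It follows that $v(s)=y(s)-y(s+1)$ is odd for $\sigma(s)=\ell-s$.

Take $H=\{s:\ell/2<s<(\ell+n)/2\}$ and $E=\{s:\ell/2<s<\ell\}$. We must show that $v>0$ on $E$, so we may assume $E\neq\emptyset$. Within $H$, the vector $v$ is supported on $E\cup\{\ell\}$, and $v(\ell)=y(\ell)>0$. On $E$ we have $Av=\lambda v$. Therefore

$$(\lambda-B_E)\,v_E=y(\ell)\,B_{E\ell}.$$

The right side is nonnegative and nonzero. Each eigenvector of $B_E$ extends to an odd vector supported in $S$, whose Rayleigh quotient is the eigenvalue. This vector is not a multiple of $y$, so the eigenvalue is less than $\lambda$. Since $B_E$ is nonnegative and irreducible, $(\lambda-B_E)^{-1}=\sum_j\lambda^{-j-1}B_E^j$ has positive entries. Thus $v_E>0$.

*Width.* Let $p<p'$ have widths $\ell,\ell'$ and stable values $\lambda,\lambda'$. By uniqueness, these values are the maxima of the two Rayleigh quotients over nonnegative vectors. Hence $\lambda'<\lambda$. If $\ell'>\ell$, then two different stable patterns for $p$ fit inside the support of one for $p'$. Their difference has sum zero, so its Rayleigh quotient is the same for $p$ and $p'$. By (9) this quotient is at least $\lambda>\lambda'$, which contradicts stability for $p'$. □

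<u>Section 5</u>

**Lemma A.5.** *Let $\eta$ be a small constant rate, and let $y^*$ be a pattern that is not leading. For all $t$ and $k$, the probability that the state is $\varepsilon_0$-near $y^*$ at all of the steps $t,\dots,t+k$ is at most $C\eta^{-1}e^{-c\eta k}$.*

*Proof.* Use Lemma A.4, and write $\nu=\mathrm E[\xi_{t+1}^2|\mathcal F_t]$. Choose a constant $L$ such that $2\gamma L\ge5\nu$ always holds. Put $f(x)=1/(x^2+L\eta)$ and $\theta=x_t^2f(x_t)$. The $j$th derivative of $f$ is $O(\eta^{-j/2}f)$. So at a near state, Taylor's formula and (5) give

$$\frac{\mathrm E[f(x_{t+1})|\mathcal F_t]}{f(x_t)}=1-\eta\Bigl[2\gamma\theta+\frac\nu L(1-\theta)(1-4\theta)\Bigr]+O(\eta^{3/2}).$$

Since $(1-\theta)(1-4\theta)\ge1-5\theta$, the bracket is at least $\nu/L$. Hence the ratio is at most $1-c\eta$. Iterate this bound, and use $c\le f\le1/(L\eta)$ on near states. □

**Proof of Theorem 4.** We may assume that, within distance $\varepsilon$ of a stable state, the active set equals that of the state. This is possible by (4) and regularity.

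*Staying.* We claim that for small $\varepsilon_1$ and $\delta$, a $\delta$-accurate run that comes within $\varepsilon_1$ of a stable state $w(y^*)$ stays within $\varepsilon$ of it. Up to the first exit, the active set is the support $S$ of $y^*$. By Lemma A.2(a), $R\ge R(y^*)-o(1)$ as $\varepsilon_1,\delta\to0$. The top eigenvalue of $A_S$ is simple, so the run is $o(1)$-near $y^*$. Lemma A.3(a), with $\varepsilon'=\varepsilon/2$, now shows that there is no exit.

*Choice of constants.* Take $\varepsilon'<\varepsilon_1$ so small that the following holds for each leading pattern $y^*$ that is not stable: every weight vector within $\varepsilon'$ of $w(y^*)$ responds to a stimulus outside the support of $y^*$. This is possible by (4). Define plateaus with a nearness parameter small enough for Lemma A.3, with this $\varepsilon'$, and for Lemma A.5. Then fix $\delta$ small enough for the claim above and for Lemmas A.2 and A.3.

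With probability at least $1-\eta$, the following two statements hold.

1. The run is $\delta$-accurate for $e^{c/\eta}$ steps.
2. During the first $\eta^{-2}$ steps, no plateau at a pattern that is not leading lasts longer than time $C\ln(1/\eta)$.

The first follows from Azuma's inequality and the second from Lemma A.5, each with a union bound.

*Arriving.* The assumption on the initial response gives $D(\tau)\le C(\ln(1/\eta)+\tau)$. Consider a plateau that begins at time $\tau_0$ at a leading pattern $y^*$. If it lasts for time $C(\ln(1/\eta)+\tau_0)$, then Lemma A.3(b) brings the run within $\varepsilon'$ of $w(y^*)$. By the choice of $\varepsilon'$, the pattern is then stable, and the run has arrived.

So, until arrival, every plateau that begins at time $\tau_0$ ends by time $C(\ln(1/\eta)+\tau_0)$. By Lemma A.2(b) there are at most $L+1$ plateaus and at most $L$ other windows, where $L$ does not depend on $\eta$. Hence the run arrives by time $C'\ln(1/\eta)$, that is, within $C'\eta^{-1}\ln(1/\eta)$ steps. □

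For Theorem 5 we must show that the run is not delayed at a second unstable pattern. Regard $\mathbb Z_n$ as a subset of the circle $\mathbb R/n\mathbb Z$. Call a vector on $\mathbb Z_n$ *sorted* if it is strictly decreasing in the distance from some point $\varphi$ with $2\varphi\notin\mathbb Z$. This is an open condition.

**Lemma A.6.** *Consider bars with $p>p_c$. If $g(0)$ is sorted and $y(0)\ne0$, then $w$ converges to a stable state under the mean flow.*

*Proof.* For any reflection $\sigma$, let $H$ be the side that contains $\varphi$, and let $x=g-g\circ\sigma$ on $H$. Initially $x>0$. As long as this holds, $\dot x=B(y-y\circ\sigma)\ge0$. Hence $x$ stays positive. Any two indices are exchanged by some reflection, so $g$ stays sorted.

By Lemma A.2(b), $y/|y|$ converges to a pattern $y^*$, and the active set eventually equals its support $S$. So $S$ is an arc. Let $\lambda$ be the value of $y^*$, and let $\hat y$ be a stable pattern, of width $\ell$ and value $\hat\lambda$. If $S\ne\mathbb Z_n$, let $\sigma$ be the reflection of $S$. Otherwise take any $\sigma$ with $\hat y\circ\sigma\ne\hat y$. In both cases $y^*\circ\sigma=y^*$, since $\lambda$ is simple.

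Suppose $|S|\ge2$, and let $\omega\ge0$ be the largest eigenvalue of $B_{H\cap S}$. Eventually $\dot x=B_{H\cap S}\,x$ on $H\cap S$. Pairing with a nonnegative top eigenvector shows that $|x_{H\cap S}|\ge ce^{\omega\tau}$. On the other hand, $|x_{H\cap S}|=o(|y|)$ by the symmetry of $y^*$. Also $|y|\sim y^*\cdot y$, which is eventually a constant multiple of $e^{\lambda\tau}$. Hence $\omega<\lambda$.

Thus $\lambda>0$, and this is also true when $|S|=1$. By Lemma A.3 and (4), $w\to w(y^*)$ and $y^*$ is an equilibrium. If $|S|\le\ell$, then $y^*$ is stable by Lemma 3(a).

If $|S|>\ell$, we may place $\hat y$ inside $S$ so that $f=\hat y-\hat y\circ\sigma\ne0$. This vector is odd and supported in $S$. By Lemma 3(a) and (9),

$$\lambda\le\hat\lambda\le R(f)\le\omega,$$

a contradiction. □

**Proof of Theorem 5.** *The fastest direction.* For $1\le k\le n/2$, the vector $f_k(s)=\sin(2\pi k(s+\frac12)/n)$ is an eigenvector of $A$ of frequency $k$. It is odd for $\sigma(s)=-1-s$. On one side $H$, the vector $f_1$ is positive and $B$ is irreducible. By the Perron–Frobenius theorem, frequency 1 has a strictly larger eigenvalue than the frequencies $2\le k\le n/2$.

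Consequently the top eigenspace $U$ of $\Gamma$ is the plane of vectors $x=\sum_sf(s)a^s$, where $f(s)=\rho\cos(2\pi(s-\varphi)/n)$ and $\rho\ge0$. For such $x$ we have $x\cdot a^s=nc_1f(s)$. So $(x\cdot a^s)_s$ is sorted for all $x\in U$ outside finitely many lines. Let $\Pi$ be the orthogonal projection onto $U$.

*Linear growth.* Put $x_t=w_t-\bar a$, $v=|\bar a|^2-p>0$ and $J=\Gamma-vI$. The largest eigenvalue of $J$ is $\gamma=p-p_c$. Expanding (1) at $\bar a$ gives

$$x_{t+1}=(I+\eta J)x_t+\eta\,\xi_{t+1}+O(\eta|x_t|^2+\eta^2),\tag{10}$$

where $\xi_{t+1}=v(a^{s_t}-\bar a)+O(|x_t|)$ is a bounded martingale difference. We also use a standard consequence of Doob's and Gronwall's inequalities. Over $O(1/\eta)$ steps, $w_t$ follows the mean flow with an error that tends to zero in probability, uniformly in the starting point. This applies because the mean drift of $w$ is Lipschitz.

Let $q=1+\eta\gamma$. For a small constant $r>0$, let $T$ be the first step with $\sqrt\eta\,q^T\ge r$. Then

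$$\eta T=\frac{\ln(1/\eta)}{2\gamma}+O(1).\tag{11}$$

Define

$$N_t=\sqrt\eta\sum_{k<t}q^{-k-1}\xi_{k+1},\qquad Y_t=\sum_{k<t}\Bigl(\frac{I+\eta J}q\Bigr)^{t-1-k}(N_{k+1}-N_k).$$

Then $\sqrt\eta\,q^tY_t$ solves (10) without its error term. We need three properties of $Y$.

First, $N$ is a martingale that is bounded in $L^2$ uniformly in $\eta$. The eigenvalues of $(I+\eta J)/q$ lie in $(0,1]$. Summation by parts in each eigendirection gives $\sup_t|Y_t|\le C\sup_t|N_t|$, which is bounded in probability.

Second, $(I-\Pi)Y_T\to0$ in $L^2$. This follows by summing variances, since $\eta T\to\infty$ and the other eigenvalues of $J$ are smaller than $\gamma$.

Third, $\Pi Y_T=\Pi N_T$ converges in distribution to a centered Gaussian on $U$ with covariance $\frac{v^2c_1}{2\gamma}\Pi$. For the independent terms $v(a^{s_k}-\bar a)$ this is Lindeberg's theorem. The terms $O(|x_k|)$ contribute variance at most $C\eta\sum_kq^{-2k}\mathrm E|x_k|^2$. This tends to zero, because $x_k$ is bounded and tends to zero in probability when $\eta k$ is bounded.

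Now suppose $\sup_t|Y_t|\le L$, where $L\ge1$. If $r$ is small in terms of $L$, and $\eta$ is small, then induction in (10) gives, for all $t\le T$,

$$|x_t|\le2L\sqrt\eta\,q^t,\qquad|x_t-\sqrt\eta\,q^tY_t|\le C\bigl(L^2\eta q^{2t}+\eta q^t\bigr).$$

Indeed, the first bound for earlier steps gives the second by summing a geometric series, and the second gives the first at step $t$. Thus $|x_t|\le4Lr$ for $t\le T$, and

$$x_T/r=\Pi Y_T+O(L^2r)+o_P(1).$$

*Conclusion.* Fix $\alpha>0$. Choose $L$ so that $\sup_t|Y_t|\le L$ with probability at least $1-\alpha$. Choose a compact set $Q_0\subset U$ that avoids the exceptional lines and whose interior has Gaussian measure more than $1-\alpha$. Let $Q$ be a compact neighborhood of $Q_0$ in $\mathbb R^d$ on which $(x\cdot a^s)_s$ is still sorted. Finally choose $r$ small. For small $\eta$, with probability at least $1-3\alpha$, we have both $T_\varepsilon>T$ and $w_T\in\bar a+rQ$.

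By Lemma A.6 and compactness, the mean flow from any weight vector in $\bar a+rQ$ comes within $\varepsilon/2$ of a stable state in bounded time. The run follows it with probability tending to 1. Hence $T<T_\varepsilon\le T+C/\eta$ with probability at least $1-4\alpha$, where $C$ does not depend on $\eta$. Together with (11), this proves the theorem. □
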